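# Relaxed Local Decoding via Abstaining: The Threshold Is Five Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local decoder recovers one message bit from a few bits of an adversarially perturbed codeword, and it is called relaxed if it may abstain. Grigorescu, Kumar, Manohar, and Mon asked for the smallest number of queries at which relaxed decodability stops implying ordinary local decodability. For binary linear codes they placed this number between 4 and 15. We prove that it is 5. We treat the decoder as a classifier with an abstain option and determine the tradeoff between its nominal and adversarial errors. Among linear codes that are not locally decodable, the optimal adversarial error with $q\ge3$ queries and nominal error $\zeta$ is $(1-\zeta)2^{-\lfloor (q-1)/2\rfloor}$. The threshold for local correction, previously known to lie between 4 and 41, is also 5. Finally, we construct binary codes of polynomial length with six-query relaxed decoders.

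## I. Introduction

A locally decodable code (LDC) allows any message bit to be recovered from a few codeword bits, even after an adversary changes a constant fraction of the codeword [2]. The known constructions with a constant number of queries have superpolynomial length. A relaxed LDC lets the decoder abstain on perturbed words, and this makes polynomial length possible [3].

With very few queries, however, the relaxation gains nothing. Binary relaxed LDCs with two queries yield LDCs [5], and linear ones with three queries are themselves LDCs [4]. Some linear relaxed LDCs with fifteen queries are not LDCs [4]. The location of the threshold was left open in [4].

We state our results in terms of the two errors and the design problem of Al Makdah, Katewa, and Pasqualetti [1]. As in the definition of a relaxed LDC, they count an abstention as an error on clean inputs only. They then fix the decision rule, enlarge the abstain region, and minimize the adversarial error under a bound on the nominal error. Each enlargement costs at most the nominal probability of the added region. For a code, some local observations have nominal probability zero, so abstaining on them is free. In these terms, the threshold problem is the question of how much adversarial error such a region can remove with $q$ queries.

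**Contributions.** Our results are of three kinds. First, we prove that a linear code whose $q$-query decoder satisfies
$$e_{\rm nom}+2^{\lfloor (q-1)/2\rfloor}e_{\rm adv}<1$$
is locally decodable. For $q=4$ the resulting decoder also makes four queries. Second, we design abstain regions that approach this bound for every $q\ge3$, on codes that are not locally decodable. Together these results show that the threshold is five. Third, we construct binary linear codes of polynomial length with zero nominal error, whose adversarial error is close to $3/8$ with six queries and close to $1/4$ with seven.

**Related work.** The closest work is [4], which proves local decodability of linear codes when $e_{\rm nom}=0$ and $e_{\rm adv}<2^{-\lfloor q/2\rfloor}$, with an extension to positive nominal error. For odd $q$, our Theorem III.2 is essentially that result, and what is new is its tightness. For even $q$, we double the bound. For nonlinear codes with nonadaptive decoders, [6] proves local decodability when $e_{\rm nom}=0$ and $e_{\rm adv}<2^{-q}$. We raise this to $2^{-\lfloor q/2\rfloor}$. Over large constant alphabets, three queries suffice for polynomial length [7]. Lower bounds on the length of relaxed LDCs appear in [8].

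Several of our tools are borrowed. Lemma II.1 is a variant of Goldberg's reduction [9], and copying a random codeword onto a small set is the attack of [4]. Our codes combine Reed–Muller codes with Hadamard tables, as is standard for probabilistically checkable proofs [10]; the example in [4] has similar ingredients. Linearity tests along small-bias sets come from [11], and reusing a query in several tests comes from [12]. The Fourier analysis in Section V follows [13], [14].

**Paper's organization.** Section II defines the two errors. Section III proves the tradeoff, and Section IV attains it. Section V treats polynomial length, and Section VI lists what remains open.

## II. Problem setup and preliminary notions

Let $C:\mathbb F_2^k\to\mathbb F_2^n$ be a code. A $q$-query decoder $\mathfrak D$ receives an index $i$, reads at most $q$ bits of a word $y$, and returns $\mathfrak D(y;i)\in\{0,1,\bot\}$, where $\bot$ denotes abstaining. It may be randomized and adaptive. The adversary adds to the codeword a perturbation $u$ of Hamming weight $|u|\le\delta n$, where $\delta>0$ is the *radius*.

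**Definition 1 *(Nominal error)*.** The nominal error counts wrong answers and abstentions on codewords:
$$e_{\rm nom}=\max_{i,x}\ \mathbf P[\mathfrak D(C(x);i)\ne x_i].\qquad\square$$

**Definition 2 *(Adversarial error)*.** The adversarial error counts only wrong answers:
$$e_{\rm adv}=\max_{i,\,x,\,|u|\le\delta n}\ \mathbf P[\mathfrak D(C(x)+u;i)\notin\{x_i,\bot\}].\qquad\square$$

For a family of codes, $q$ and $\delta$ are constants, and the errors are suprema over the family. A relaxed LDC in the sense of [4], [5] has $e_{\rm nom}=0$ and $e_{\rm adv}<1/2$.

**Definition 3 *(Local decodability)*.** A family is locally decodable with $r$ queries if, at some constant radius, it has an $r$-query decoder that never abstains and has $e_{\rm adv}<1/2$. It is *locally decodable* if this holds for some constant $r$. $\square$

A linear code is given by rows $g_j\in\mathbb F_2^k$, with $C(x)_j=\langle g_j,x\rangle$. We write the requested bit as $\langle\phi,x\rangle$ and call $\phi\ne0$ the *target*. A *recovery set* is a set of positions whose rows sum to $\phi$.

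Suppose that every target has at least $\gamma n$ disjoint recovery sets of size at most $r$. Returning the parity of a random one has adversarial error at most $\delta'/\gamma$ at radius $\delta'$. Hence the code is locally decodable with $r$ queries, with arbitrarily small error.

We say that $u$ *fools* a set $Q\subseteq[n]$ if $u_Q=C(z)_Q$ for some $z$ with $\langle\phi,z\rangle=1$.

**Lemma II.1 *(Reduction to query sets)*.** Let a linear code have a $q$-query decoder with $e_{\rm nom}<1$. For each target there is a random set $Q$, with $|Q|\le q$, such that every $u$ with $|u|\le\delta n$ satisfies
$$\mathbf P[u\text{ fools }Q]\le\rho:=\frac{e_{\rm adv}}{1-e_{\rm nom}}.$$

*Proof.* Let $X^b$ be uniform on $\{x:\langle\phi,x\rangle=b\}$. For each value $\omega$ of its coins, the decoder is a decision tree. A leaf is a pair $(Q,a)$, reached exactly when $y_Q=a$. Give each triple $(\omega,Q,a)$ with output $1$ the weight $\mathbf P[\omega]\,\mathbf P[C(X^1)_Q=a]$. The total weight $c$ is at least $1-e_{\rm nom}$. Draw $Q$ according to the normalized weights.

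If $u$ fools $Q$ through $z$, then $(C(X^0)+u)_Q=C(X^0+z)_Q$ has the same law as $C(X^1)_Q$. On the word $C(X^0)+u$, each such triple therefore occurs with probability equal to its weight, and its output is wrong. Thus $e_{\rm adv}\ge c\,\mathbf P[u\text{ fools }Q]$. $\blacksquare$

## III. Tradeoff between the two errors for local decoders

Suppose that a target does not have more than $\delta n/r$ disjoint recovery sets of size at most $r$. Let $K$ be the union of a maximal disjoint collection of such sets, and call $g_j$ an *outside row* if $j\notin K$. Then
$$|K|\le\delta n,\quad\text{and no set of at most }r\text{ outside rows spans }\phi. \tag{1}$$

Let $D_\ell$ be the set of positions $j$ for which $g_j+\tau_j\phi$ is a sum of at most $\ell$ outside rows, for some $\tau_j\in\mathbb F_2$. The empty sum is allowed. The next attack makes such positions consistent with the unperturbed part of the word, and copies a random codeword onto the rest.

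**Lemma III.1 *(Attack on a small set)*.** Assume (1), and let $\ell\ge1$, $q\ell\le r$, and $[n]\setminus K\subseteq D\subseteq D_\ell$. For a set $Q$ with $|Q|\le q$, let $Q_1=Q\cap D$ and $Q_2=Q\setminus D$. Let $V_a$ be the span of $\phi$ and the rows of $Q_a$, and let
$$d=\dim(V_1\cap V_2)-1\le\min\{|Q_1|,|Q_2|\}. \tag{2}$$
There is a random perturbation, supported on $K$ and not depending on $Q$, that fools every such $Q$ with probability at least $2^{-d}$.

*Proof.* For each $j\in D$, fix a representation as in the definition of $D_\ell$. For $j\notin K$, use $g_j$ itself with $\tau_j=0$. Draw $z$ uniformly subject to $\langle\phi,z\rangle=1$, and set
$$u_j=\tau_j\ \text{ for } j\in D,\qquad u_j=\langle g_j,z\rangle\ \text{ for } j\notin D.$$
This perturbation vanishes outside $K$.

The representations of the rows of $Q_1$ involve at most $q\ell\le r$ outside rows. By (1), some $z^*$ is orthogonal to all of them and has $\langle\phi,z^*\rangle=1$. Consequently $\langle g_j,z^*\rangle=\tau_j=u_j$ for $j\in Q_1$.

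As a functional on $V_1\cap V_2$, the vector $z$ is uniform among the $2^d$ functionals that equal $1$ at $\phi$. It therefore agrees there with $z^*$ with probability $2^{-d}$. In that case $z^*|_{V_1}$ and $z|_{V_2}$ have a common extension $z'$. This satisfies $\langle\phi,z'\rangle=1$ and $C(z')_Q=u_Q$. $\blacksquare$

**Theorem III.2 *(Tradeoff for linear codes)*.** Let $t=\lfloor(q-1)/2\rfloor$. Suppose that a linear code has a $q$-query decoder with
$$e_{\rm nom}+2^te_{\rm adv}\le1-\varepsilon$$
for some $\varepsilon>0$. Then every target has more than $\delta n/r$ disjoint recovery sets of size at most $r$, where
$$r=\begin{cases}q,& q\text{ odd or }q\le4,\\ q\,(q/2)^{\lceil1/\varepsilon\rceil},&\text{otherwise.}\end{cases}$$

*Proof.* The hypothesis gives $\rho\le(1-\varepsilon)2^{-t}$. If the conclusion fails for some target, then (1) holds. Apply Lemma III.1 with $D=D_\ell$, and call $Q$ *$\ell$-critical* if $d>t$. A set that is not $\ell$-critical is fooled with probability at least $2^{-t}$.

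If $q=2t+1$, then (2) excludes critical sets. The attack with $\ell=1$ contradicts Lemma II.1.

Now let $q=2t+2$, and let $Q$ be $\ell$-critical. Then $|Q_1|=|Q_2|=t+1$, and $V_1=V_2$ has dimension $t+2$. Hence the rows of $Q_1$ and the rows of $Q_2$ form two bases of
$$V_1/\mathrm{span}(\phi)\cong\mathbb F_2^{t+1}.$$

If $t\le1$, this space has $2^{t+1}-1<2(t+1)$ nonzero vectors, so the two bases share a vector. Some row of $Q_2$ then equals a row of $Q_1$ modulo $\phi$. Its position belongs to $D_\ell$, contrary to the definition of $Q_2$. Thus no set is critical, and the attack with $\ell=1$ again contradicts Lemma II.1.

If $t\ge2$, each row of $Q_2$ is, modulo $\phi$, a sum of at most $q/2$ rows of $Q_1$. Hence $Q\subseteq D_{\ell q/2}$, and $Q$ is not $\ell'$-critical for any $\ell'\ge\ell q/2$. Choose $\ell=(q/2)^a$ with $a$ uniform in $\{0,\dots,\lceil1/\varepsilon\rceil\}$, so that $q\ell\le r$. Each $Q$ is critical for at most one value of $a$, which has probability less than $\varepsilon$. Every $Q$ is therefore fooled with probability greater than $(1-\varepsilon)2^{-t}$, contradicting Lemma II.1. $\blacksquare$

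For nonadaptive decoders with zero nominal error, the bound for odd $q$ does not require linearity.

**Theorem III.3 *(Nonlinear codes)*.** Suppose that an arbitrary binary code has a nonadaptive $q$-query decoder with $e_{\rm nom}=0$ and $e_{\rm adv}\le2^{-\lfloor q/2\rfloor}-\varepsilon$, where $\varepsilon>0$. Then it has a $q$-query decoder that never abstains and has adversarial error at most $1/2-\varepsilon/8$ at radius $\delta\varepsilon/(8q)$.

*Proof.* Fix $i$. The coins $\omega$ select a query set $Q_\omega$ and a decision rule, from finitely many possibilities. Let $K$ contain the positions queried with probability greater than $q/(\delta n)$, so that $|K|\le\delta n$.

Take any distributions $\mu_b$ on $\{x:x_i=b\}$, for $b=0,1$. Draw $X^0\sim\mu_0$ and $X^1,X'\sim\mu_1$ independently. Let $h_\omega(y)$ be the probability, over $X'$, that rule $\omega$ returns $1$ on the word that equals $C(X')$ on $K$ and $y$ elsewhere. This function depends only on the bits of $y$ in $Q_\omega\setminus K$, and $\mathbf E\,h_\omega(C(X^0))\le e_{\rm adv}$.

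One of $Q_\omega\cap K$ and $Q_\omega\setminus K$ has at most $\lfloor q/2\rfloor$ elements. The independent, identically distributed words $C(X^1)$ and $C(X')$ agree on that part with probability at least $2^{-\lfloor q/2\rfloor}$. When they do, the combined word coincides on $Q_\omega$ with one of them, so the rule returns $1$. Therefore
$$\mathbf E\,h_\omega(C(X^1))-\mathbf E\,h_\omega(C(X^0))\ge\varepsilon .$$

The left side is bilinear in $(\mu_0,\mu_1)$ and in the collection of functions $h_\omega:\mathbb F_2^{Q_\omega\setminus K}\to[0,1]$. By the minimax theorem, a single collection works for all $(\mu_0,\mu_1)$. Hence, for some $\theta\in[0,1]$, the mean $\mathbf E_\omega h_\omega(C(x))$ is at least $\theta+\varepsilon/2$ when $x_i=1$ and at most $\theta-\varepsilon/2$ when $x_i=0$.

The new decoder draws $\omega$ and returns $1$ with probability $(1+h_\omega(y)-\theta)/2$, and $0$ otherwise. On codewords it errs with probability at most $1/2-\varepsilon/4$. It reads only positions outside $K$, so it meets a perturbation of weight at most $\delta\varepsilon n/(8q)$ with probability at most $\varepsilon/8$. $\blacksquare$

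## IV. Design of the abstain region

We fix a three-query decision rule whose adversarial error is close to $1/2$, and we enlarge its abstain region in steps. Each step uses two more queries, leaves the nominal error at zero, and nearly halves the adversarial error. The analysis rests on the fact that no two-coloring alternates often along a well-mixing walk.

**Lemma IV.1 *(Alternation along a walk)*.** Let $\Lambda\subseteq\mathbb F_2^k$ be a subspace containing $\phi$. Let $s_1,\dots,s_t$ be independent copies of a random $s\in\Lambda$ such that
$$|\mathbf E(-1)^{\langle s,x\rangle}|\le\lambda\quad\text{for all }x\notin\Lambda^\perp.$$
Let $b_0$ be uniform in $\Lambda$ and independent of them, and let $b_h=b_{h-1}+s_h+\phi$. Then, for every $\chi:\Lambda\to\mathbb F_2$,
$$\mathbf P[\chi(b_h)\ne\chi(b_{h-1})\text{ for }h=1,\dots,t]\le2^{-t}+2t\lambda .$$

*Proof.* Work in $L^2(\Lambda)$ with the uniform measure. Let $M$ be the transition operator of the walk, $M_0$ the averaging operator, and $P_c$ multiplication by the indicator of $\{\chi=c\}$. All three have norm at most $1$. The characters diagonalize $M$, so $\|M-M_0\|\le\lambda$. The probability in question equals
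$$\sum_{c\in\mathbb F_2}\langle\mathbf 1,\,P_cMP_{c+1}M\cdots MP_{c+t}\mathbf 1\rangle .$$
Replacing the factors $M$ by $M_0$, one at a time, changes this sum by at most $2t\lambda$.

With $p=\mathbf P[\chi(b_0)=1]$, the new sum is $(p(1-p))^{t/2}$ for even $t$ and $2(p(1-p))^{(t+1)/2}$ for odd $t$. Both are at most $2^{-t}$. $\blacksquare$

**Theorem IV.2 *(Attaining the tradeoff)*.** For every $t\ge1$ and $\eta\in(0,1)$, there is an infinite family of linear codes of length $n=k^{O(\log\log k)}$ such that:

1. a nonadaptive decoder with $2t+1$ queries has $e_{\rm nom}=0$ and $e_{\rm adv}\le2^{-t}+\eta$ at radius $\delta=\eta/(8t)$;
2. the family is not locally decodable.

*Proof.* *The code.* For $m\ge1$, let $\mathbb F$ be the smallest field of characteristic $2$ with $|\mathbb F|-1\ge4tm/\eta$, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be its trace. The messages are the polynomials $f:\mathbb F^m\to\mathbb F$ of total degree at most $m$.

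Since $m<|\mathbb F|$, some set of point evaluations is a basis of the dual space. The message bits are $\mathrm{Tr}(\beta f(p))$, where $p$ ranges over these points and $\beta$ over a basis of $\mathbb F$ over $\mathbb F_2$. In particular, $k\ge\binom{2m}{m}\ge2^m$.

For $\alpha\in\mathbb F$ and $v\in\mathbb F^m$, let $s_{\alpha,v}$ be the linear form $f\mapsto\mathrm{Tr}(\alpha f(v))$. For an affine line $\mathcal L$, let $\Lambda_{\mathcal L}$ be the span of the forms $s_{\alpha,v}$ with $v\in\mathcal L$. Restrictions to $\mathcal L$ have degree at most $m$, so $|\Lambda_{\mathcal L}|\le|\mathbb F|^{m+1}$. The codeword has two parts.

- The *line part* stores $b(f)$ for every line $\mathcal L$ and every $b\in\Lambda_{\mathcal L}$.
- The *point part* stores $s_{\alpha,v}(f)$ for all $\alpha,v$. It is repeated until it is at least $m$ times as long as the line part.

Since $|\mathbb F|=O(m)$, the length is $2^{O(m\log m)}=k^{O(\log\log k)}$.

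*The decoder.* For the target $\phi=s_{\beta,p}$, draw a uniform line $\mathcal L$ through $p$. For $h=1,\dots,t$, draw $\alpha_h\in\mathbb F$ and $v_h\in\mathcal L\setminus\{p\}$ uniformly and independently, and let $s_h=s_{\alpha_h,v_h}$. Form the walk $b_0,\dots,b_t$ in $\Lambda_{\mathcal L}$ as in Lemma IV.1.

Read each $b_h$ from the table of $\mathcal L$, and each $s_h$ from a random copy in the point part. Compute the votes
$$w_h=y(b_{h-1})+y(b_h)+y(s_h),\qquad h=1,\dots,t.$$
Return $w_1$ if all votes agree, and abstain otherwise. On a codeword every vote equals $\phi(f)$, so $e_{\rm nom}=0$.

*Adversarial error.* Each $v_h$ is uniform on $\mathbb F^m\setminus\{p\}$. Each query to the point part is therefore uniform on a set of at least $n/4$ positions. The probability that any of these queries is perturbed is at most $4t\delta=\eta/2$.

If none is perturbed, then $w_h=\phi(f)+\chi(b_{h-1})+\chi(b_h)$, where $\chi$ is the perturbation of the table of $\mathcal L$. A wrong answer then requires $\chi$ to alternate along the whole walk. For every message $f'$ that does not vanish identically on $\mathcal L$,
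$$\mathbf E(-1)^{\mathrm{Tr}(\alpha_hf'(v_h))}=\mathbf P[f'(v_h)=0]\le\frac m{|\mathbb F|-1}\le\frac\eta{4t}.$$
By Lemma IV.1, applied for each $\mathcal L$, alternation has probability at most $2^{-t}+\eta/2$. This proves the first claim.

*Failure of local decodability.* Overwrite with zeros the line part and all copies of the positions $(\alpha,p)$. This affects a fraction at most $1/(m+1)+|\mathbb F|^{-m}$ of the word, which tends to zero.

Let $f$ be uniform. Its values at any $m+1$ distinct points are independent and uniform, because some product of $m$ affine functions vanishes at any $m$ of the points and not at the remaining one. Hence, for a decoder with at most $m$ queries, the probability of reaching a given leaf does not depend on $f(p)$. If the decoder never abstains, its average error is $1/2$. $\blacksquare$

We can now solve the counterpart of the design problem in [1]. Let $e^*_{\rm adv}(q,\zeta)$ be the infimum of $e_{\rm adv}$ over all positive radii, all families of linear codes that are not locally decodable, and all $q$-query decoders with $e_{\rm nom}\le\zeta$.

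**Corollary IV.3 *(Optimal tradeoff and query threshold)*.** For $q\ge3$ and $\zeta\in[0,1]$,
$$e^*_{\rm adv}(q,\zeta)=(1-\zeta)\,2^{-\lfloor(q-1)/2\rfloor}.$$
Moreover, fix any $\bar e\in(1/4,1/2)$, and require $e_{\rm nom}=0$ and $e_{\rm adv}\le\bar e$. Then the smallest $q$ for which some linear $q$-query relaxed LDC is not locally decodable with $q$ queries is $5$. The same threshold holds for local correction, where the targets are the codeword bits.

*Proof.* Theorem III.2 gives the lower bound on $e^*_{\rm adv}$. For the upper bound, abstain outright with probability $\zeta$, run the decoder of Theorem IV.2 otherwise, and let $\eta\to0$.

For $q\le4$, Theorem III.2 applies with $\varepsilon=1-2\bar e$ and $r=q$. For $q=5$, use Theorem IV.2 with $t=2$ and $\eta=\bar e-1/4$.

For correction, the proof of Theorem III.2 applies unchanged to every nonzero target, and zero rows are trivial to correct. In Theorem IV.2, replace the line part by one table of all linear forms on the message space, and draw each $v_h$ uniformly from $\mathbb F^m$. The Schwartz–Zippel lemma bounds the bias by $m/|\mathbb F|$. The same analysis now applies to every linear form $\phi$, and so to every codeword bit. The message bits are among the codeword bits, so the same overwriting attack excludes local correction. This variant has length $2^{O(k)}$. $\blacksquare$

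**Example 1 *(A five-query decoder)*.** Take $t=2$ and $\eta=1/12$. The decoder reads $y(b_0),y(b_1),y(b_2),y(s_1),y(s_2)$. Its abstain region consists of the 16 observations with
$$y(b_0)+y(b_2)+y(s_1)+y(s_2)=1,$$
none of which occurs on a codeword. Elsewhere it returns $y(b_0)+y(b_1)+y(s_1)$. It has $e_{\rm nom}=0$ and $e_{\rm adv}\le1/3$ at radius $1/192$. $\square$

## V. Codes of polynomial length

This section uses three published results.

- **(F1)** There are binary linear codes $C_0$ of length $n_0=k^{O(1)}$ with $q_0$-query decoders satisfying $e_{\rm nom},e_{\rm adv}\le1/3$ at radius $\delta_0$, where $q_0$ and $\delta_0>0$ are constants [3].
- **(F2)** If a two-prover one-round game has value at most $1-\gamma$ and answer sets of size at most $a$, then its $N$-fold parallel repetition has value at most $\theta^N$, where $\theta<1$ depends only on $\gamma>0$ and $a$ [15].
- **(F3)** For $\beta\in(0,1)$, every graph on at most $n+1$ vertices has a random vertex partition that cuts each edge with probability at most $\beta$, and whose parts have diameter $O(\beta^{-1}\log n)$ in the graph metric [16].

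**Theorem V.1 *(Six and seven queries)*.** For every $\eta\in(0,1)$, there are binary linear codes of length $k^{O(1)}$ with nonadaptive decoders that have $e_{\rm nom}=0$ and, at radius $\eta/8$,
$$e_{\rm adv}\le\tfrac38+\eta\ \text{ with six queries},\qquad e_{\rm adv}\le\tfrac14+\eta\ \text{ with seven queries}.$$

*Proof.* *A game.* Let $g_j$ be the rows of $C_0$, and fix a target $\phi$. Lemma II.1 gives a random set $Q$ with $\rho\le1/2$. Draw $Q$, a uniform $j\in[n_0]$, and a uniform $j'\in Q\cup\{j\}$.

The first prover receives $(Q,j)$ and returns an assignment to $Q\cup\{j\}$. The assignment is *admissible* if it is the restriction of some $C_0(z)$ with $\langle\phi,z\rangle=1$ and $C_0(z)_j=0$. The second prover receives $j'$ and returns a bit. They win if the assignment is admissible and agrees with that bit at $j'$.

A deterministic strategy of the second prover is a word $u$. If $|u|>\delta_0n_0$, then $u_j=1$ with probability greater than $\delta_0$. Otherwise, $u$ fails to fool $Q$ with probability at least $1/2$. In either event, no admissible assignment agrees with $u$ on all of $Q\cup\{j\}$. The value is therefore at most $1-\min\{\delta_0,1/2\}/(q_0+1)$.

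By (F2), a constant number $N$ of repetitions has value at most $\eta^2/4$. Denote the repeated questions by $W=((Q_h,j_h))_{h\le N}$ and $J'=(j'_h)_{h\le N}$, and let $J=(j_h)_{h\le N}$.

*The code.* For $I\in[n_0]^N$ and $a\in\mathbb F_2^N$, let $g_I(a)=\sum_ha_hg_{I_h}$. Let $\Lambda_W$ be the span of $\phi$ and the rows occurring in $W$. The codeword has three parts, of polynomial total length.

- Part A stores $\langle g_I(a),x\rangle$ for all $I,a$.
- Part B stores $\langle b,x\rangle$ for each target, each $W$, and each $b\in\Lambda_W$.
- Part T consists of just enough copies of A to fill at least half of the codeword.

*The decoder.* Given $W$, we use three types of random forms $s\in\Lambda_W$. Below, $a$ is uniform and drawn afresh each time.

- Type T is $g_J(a)$, read from a random copy in T.
- Type A is $g_{J'}(a)$, read from A, with $J'$ drawn afresh given $W$.
- Type AT is the sum of independent forms of these two types, read with two queries.

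Draw $W$ and then, independently given $W$, a uniform $b\in\Lambda_W$ and two forms $s_1,s_2$. Read the entries $b$, $b+s_1+\phi$, and $b+s_2$ of the table of $W$ in B. Abstain unless
$$y(b)+y(b+s_2)+y(s_2)=0.$$
If this check passes, return $y(b)+y(b+s_1+\phi)+y(s_1)$. On a codeword the answer is always correct.

The seven-query decoder gives $(s_1,s_2)$ the types (AT, AT). The six-query decoder uses (AT, A) or (T, AT), each with probability $1/2$.

*Adversarial error.* There are at most two queries to T, each uniform on T. At a cost of $4\delta=\eta/2$, we may assume that T is unperturbed.

Encode the perturbation by signs $\pm1$. Write $B(b)$ for its sign on the table of $W$, $A_I(a)$ for its sign on A, and $\xi_1,\xi_2$ for its signs on the values read for $s_1,s_2$. Let
$$Z_1=B(b)B(b+s_1+\phi)\,\xi_1,\qquad Z_2=B(b)B(b+s_2)\,\xi_2 .$$
The indicator of a wrong answer is $(1-Z_1)(1+Z_2)/4$.

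For $v\in\Lambda_W$, we have $\mathbf E_bB(b)B(b+v)=\sum_z\hat B(z)^2(-1)^{\langle v,z\rangle}$, where $z$ ranges over $\mathbb F_2^k/\Lambda_W^\perp$ and $\sum_z\hat B(z)^2=1$. Apply this identity to $Z_1$, $Z_2$, and $Z_1Z_2$. Given $W$ and the types, the probability of a wrong answer is
$$\sum_z\hat B(z)^2\,\frac{(1-\sigma\lambda_1)(1+\lambda_2)}4, \tag{3}$$
where $\sigma=(-1)^{\langle\phi,z\rangle}$ and $\lambda_h=\mathbf E[\xi_h(-1)^{\langle s_h,z\rangle}\mid W]$.

For the types T, A, and AT, the number $\lambda_h$ equals $\kappa$, $\alpha$, and $\alpha\kappa$, respectively, where
$$\kappa=\mathbb 1\{C_0(z)_J=0\},\qquad\alpha=\mathbf E_{J'\mid W}\,\hat A_{J'}(C_0(z)_{J'})\in[-1,1].$$
After averaging over the types, the fraction in (3) takes the following values.

| Case | Six queries | Seven queries |
|---|---|---|
| $\kappa=0$ | $(2+\alpha)/8$ | $1/4$ |
| $\kappa=1,\ \sigma=1$ | $(1-\alpha^2)/8$ | $(1-\alpha^2)/4$ |
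| $\kappa=1,\ \sigma=-1$ | $(3+4\alpha+\alpha^2)/8$ | $(1+\alpha)^2/4$ |

The two error probabilities are thus at most $3/8+\Delta$ and $1/4+\Delta$, where
$$\Delta=\mathbf E_W\sum_{z:\,\kappa=1,\,\sigma=-1}\hat B(z)^2|\alpha|.$$
By the Cauchy–Schwarz inequality,
$$\Delta^2\le\mathbf E_{W,J'}\sum_{z:\,\kappa=1,\,\sigma=-1}\hat B(z)^2\,\hat A_{J'}(C_0(z)_{J'})^2. \tag{4}$$

In the repeated game, let the first prover draw $z$ with probability $\hat B(z)^2$ and answer according to $C_0(z)$. Let the second prover answer $w\in\mathbb F_2^N$ with probability $\hat A_{J'}(w)^2$. They win with probability at least the right side of (4). Hence $\Delta\le\eta/2$. $\blacksquare$

The next theorem identifies what a five-query code of polynomial length would require.

**Theorem V.2 *(Recovery sets forced by five queries)*.** Suppose that a linear code has a five-query decoder with $e_{\rm nom}+2e_{\rm adv}\le1-\varepsilon$, where $\varepsilon>0$. Then, for some $r=O(\varepsilon^{-1}\log n)$, every target has more than $\delta n/r$ disjoint recovery sets of size at most $r$.

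*Proof.* Let $R$ be the diameter bound in (F3) for $\beta=\varepsilon/30$, and let $r=25R+5$. If the conclusion fails, then (1) holds. We mix two attacks with equal probabilities. The first is that of Lemma III.1 with $D=[n]\setminus K$. It fools $Q$ with probability at least $2^{-d}$, where $d\le2$.

For the second attack, set $g_0=0$ and form a graph on $K\cup\{0\}$. Join $j$ and $j'$ if $g_j+g_{j'}$ is, modulo $\phi$, a sum of at most five outside rows. Partition the graph by (F3) and choose a root in each part, with $0$ as the root of its own part. For each $j\in K$, there is a bit $\tau_j$ such that $g_j+g_{{\rm root}(j)}+\tau_j\phi$ is a sum of at most $5R$ outside rows.

Assign the bit $0$ to the part containing $0$, and independent uniform bits to the other parts. For $j\in K$, let $u_j$ be $\tau_j$ plus the bit of its part. Let $u$ vanish outside $K$.

A *relation* is a set $S\subseteq Q$ with $\sum_{j\in S}g_j=c(S)\phi$ for some bit $c(S)$. By linear duality, $u$ fools $Q$ exactly when $\sum_{j\in S}u_j=c(S)$ for every relation $S$.

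Call $S$ *balanced* if $S\cap K$ meets every part other than that of $0$ in an even number of positions. For balanced $S$ the roots cancel, so $(c(S)+\sum_{j\in S\cap K}\tau_j)\phi$ is a sum of at most $r$ outside rows. By (1), its coefficient is zero, and $u$ satisfies the relation. Let $h$ be the codimension of the balanced relations in the space of all relations. The random bits induce a uniform functional on the quotient. Given the partition, $u$ therefore fools $Q$ with probability $2^{-h}$.

With probability at least $1-\varepsilon/2$, none of the at most 15 edges within $(Q\cap K)\cup\{0\}$ is cut. Then every relation with $|S\cap K|\le2$ is balanced, and $2^{-d}+2^{-h}\ge1$ in each of the following cases.

- If $d=0$, this is immediate.
- If $d=1$, then $|Q\cap K|\le4$. The three nonzero members of a two-dimensional space of relations have total weight at most $8$ on $K$, so one of them is balanced. Thus $h\le1$.
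- If $d=2$, then $|Q\cap K|\le3$, and the sets $S\cap K$ form a space of dimension at least $2$. If any of them were unbalanced, at least two would be. Only one can have size $3$, so $h=0$.

The mixture fools every $Q$ with probability at least $(1-\varepsilon/2)/2$. Since $\rho\le(1-\varepsilon)/2$, this contradicts Lemma II.1. $\blacksquare$

**Remark 1 *(The length of the five-query code)*.** By Theorem V.2, a linear five-query relaxed LDC of polynomial length would have $\Omega(n/\log k)$ disjoint recovery sets of size $O(\log k)$ for every message bit. We know of no binary code of polynomial length with this property. $\square$

## VI. Conclusion and future work

We determined the optimal tradeoff between nominal and adversarial errors for binary linear codes that are not locally decodable. As a consequence, abstaining first enlarges the class of decodable codes at five queries, and the same holds for correction. Six queries suffice for polynomial length.

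For nonlinear binary codes with nonadaptive decoders and zero nominal error, Theorems III.3 and IV.2 show that the threshold is four or five. We do not determine which, and we do not treat adaptive decoders for nonlinear codes. It also remains open whether five queries suffice for polynomial length.
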